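# SNAPSHOT RECIRCULATION: PARALLELIZING RECIRCULATION WITHOUT CONTRACTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recirculation rewrites each token's key–value cache using a deeper representation, which makes prefill sequential. Jacobi recirculation is known to approximate it in a length-independent number of parallel rounds when a feedback gain $\chi$ is below one. We remove this smallness condition. Our iteration performs the same two passes per round, but reads distant cache entries from periodically refreshed snapshots. It converges geometrically, uniformly in the sequence length and the attention windows, whenever sequential recirculation amplifies cache perturbations by at most a constant $S$. This stability condition follows from $\chi<1$, allows arbitrarily large $\chi$, and is necessary. The unrolled training gradients converge as well. When all layers share one attention span, $O(S\log(S/\delta))$ rounds give relative error $\delta$, which is optimal among deterministic black-box methods for $\delta\le 1/S$. In contrast, on some stable networks Jacobi recirculation needs a number of rounds linear in the sequence length, even with damping or Anderson acceleration.

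## 1 INTRODUCTION AND RELATED WORK

Recirculation (Mozer et al., 2026) adds recurrence to a frozen transformer, at the price of $T$ sequential steps for $T$ tokens. Building on parallel fixed-point solvers (Song et al., 2021), Anonymous (2026) introduced Jacobi recirculation (JR) to avoid this cost. Their main guarantee (Proposition 1 and Theorem B.17) is geometric convergence, uniformly in $T$, under a contraction condition that holds when an explicit gain $\chi$ is less than one. Without contraction, their bound is $T$ rounds.

However, contraction requires weak feedback. It treats feedback that corrects an error in the same way as feedback that reinforces it. We ask whether it is enough that the sequential computation itself be insensitive to small errors.

Related results exist for Markovian systems. Chartier & Philippe (1993) parallelize dissipative ODEs by shooting. Gonzalez et al. (2025) show that predictable state space models give well-conditioned residual minimization problems. Closest to this work, Lu et al. (2026) prove geometric convergence of Jacobi iteration over time intervals, assuming exponential decay of perturbations and an exact solve on each interval. Decay of sensitivity similarly drives Schwarz methods in optimal control (Na et al., 2020). Recirculation raises two further difficulties. Under global attention, a perturbation may decay only polynomially with position, so the intervals must contain unboundedly many tokens and must themselves be solved in parallel. Moreover, global and sliding-window layers act on different scales, so one partition does not suit both.

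We handle both difficulties with nested partitions. The resulting scheme is a nested block iteration (Lanzkron et al., 1991), or equivalently an asynchronous iteration (Chazan & Miranker, 1969) with prescribed delays. Its analysis combines two classical tools, the exponential conjugation of Combes & Thomas (1973) and the weighted norms of Bielecki (1956).

**Contributions.** (1) We replace contraction by a necessary and sufficient condition for length-independent geometric convergence, and give a local version and a gradient bound. (2) We show that $\chi<1$ is sharp for JR, and that linear acceleration of JR cannot achieve our guarantee. (3) For a single attention span, we match the round bound with a lower bound.

## 2 PRELIMINARIES

**Recirculation.** Fix a destination layer $d$ and a source layer $s=d+p$. For token $t\in\{0,\dots,T-1\}$, a *source pass* computes the states $z_{d,t}$ and $z_{s,t}$, and a mixer combines them. A *recirculated pass* then starts from the mixed state and writes the keys and values of the layers above $d$. These form the cache column $C_t\in\mathbb R^D$. When both passes read a supplied cache $C$ at earlier positions, we denote the column written by $G_t(C)$. It depends only on $C_{<t}$. Sequential recirculation computes the unique solution $C^\star$ of $C=G(C)$.

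We write $|C_t|$ for the largest Euclidean norm of a layer's block in $C_t$, and $\|C\|=\max_t|C_t|$.

**Jacobi recirculation.** JR starts from the cache $C^{\rm pl}$ of a plain forward pass. It iterates the variant $\widehat G$ of $G$ in which the recirculated pass reads the keys and values that it is currently producing.

For the $i$-th layer above $d$, let $a_i$ and $b_i$ be Lipschitz constants with respect to its input states and to the cache it reads. Let $\kappa_i$ be that of its key–value map, and $\varepsilon\lambda$ that of the mixer with respect to $z_s$. All are taken in the maximum norm over tokens. The feedback gain of Anonymous (2026) is
$$\chi=\varepsilon\lambda\Big[\prod_{i=1}^p(a_i+b_i\kappa_i)-\prod_{i=1}^pa_i\Big].$$

**Attention spans.** A layer of span $W$ attends to the last $n_W(t)=\min\{t+1,W\}$ positions, including $t$. Global attention has $W=\infty$. Define the averaging matrix $P_W$ by
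$$(P_We)_t=\frac1{n_W(t)}\sum_{t-n_W(t)<j<t}e_j .$$

## 3 SNAPSHOT RECIRCULATION

### 3.1 Recirculation as a perturbed fixed-point problem

We use a position-wise Lipschitz bound whose constant may be arbitrarily large.

**Assumption 1** (Bounded influence)**.** *There are $\Lambda\ge1$, a finite set $\mathcal W$ of spans, and weights $\gamma_W>0$ summing to one, such that for all $C,C',t$,*
$$|G_t(C)-G_t(C')|\le\Lambda\sum_{W\in\mathcal W}\gamma_W(P_We)_t,\qquad e_j=|C_j-C'_j|.$$

It follows from the kind of bounds that Anonymous (2026, Appendix B.1.2) uses to obtain $a_i,b_i,\kappa_i$.

**Lemma 1** (Transformers have bounded influence)**.** *Suppose that queries, keys, values and any position biases are bounded, and that all token-wise maps, including the mixer, are Lipschitz. Extend $G$ to arbitrary caches by projecting each key and value onto its bounding ball when it is read. Then Assumption 1 holds, with $\Lambda$ independent of the input, its length and the window sizes.*

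Normalization before attention supplies the bounds on queries, keys and values. A norm-matching mixer is Lipschitz once its denominator $\|z_s\|_2$ is bounded below, as that paper also requires.

Now suppose that an error $u_t$, such as a rounding error, is added when column $t$ is written. Let $X(u)$ be the resulting sequential cache:
$$X(u)=G(X(u))+u,\qquad X(0)=C^\star .$$

**Definition 1** (Stability)**.** *Recirculation is $S$-stable on a set $\mathcal U$ if $\|X(u)-X(v)\|\le S\|u-v\|$ for all $u,v\in\mathcal U$, where $S\ge1$. If no set is named, $\mathcal U$ is the whole space.*

**Lemma 2** (Small gain implies stability)**.** *Let $\mathcal B\ni C^\star$ be a product of closed Euclidean balls, one per layer and position, with blockwise projection $\Pi$. Suppose that the constants defining $\chi$, and those of the higher layers, are valid in both passes for supplied caches in $\mathcal B$. If $\chi<1$, then $G\circ\Pi$ has fixed point $C^\star$ and is $c/(1-\chi)$-stable, where $c$ is a polynomial in these constants.*

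The weighted balls in Theorem B.17 of Anonymous (2026) have this product form. Composing with $\Pi$ preserves Assumption 1.

### 3.2 Snapshot recirculation

A *schedule* consists of $m$ nested partitions of the positions into intervals, called blocks, and periods $1=N_0\mid N_1\mid\dots\mid N_m$. Level 1 is the finest partition. For $j<t$, let $i(t,j)$ be the highest level at which $j$ and $t$ lie in different blocks, or $0$ if there is none. We call $N=N_m$ rounds a *cycle*.

> **Algorithm 1** Snapshot recirculation
>
> **Require:** a schedule; a start $C^{(0)}$ (default $C^{\rm pl}$); a perturbation $u$ (default $0$)
>
> 1. **for** $k=0,\dots,K-1$ **do**
> 2. &emsp; $\Sigma^i\leftarrow C^{(k)}$ for each $i\in\{0,\dots,m\}$ with $N_i\mid k$
> 3. &emsp; $C^{(k+1)}_t\leftarrow G_t\big((\Sigma_j^{i(t,j)})_{j<t}\big)+u_t$ for all $t$ in parallel
> 4. **return** $C^{(K)}$

As in JR, a round consists of one parallel source pass and one parallel recirculated pass. Each query reads each attended position once, so the snapshots cost memory but no additional query–key products.

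### 3.3 Convergence guarantees

All proofs are in Appendix B.

**Theorem 1** (Stability characterizes geometric convergence)**.** *Let Assumption 1 hold.*

*(i) Suppose that recirculation is $S$-stable, and put $\sigma=\Lambda S$. There are an explicit schedule and a rate $\rho\le\frac12$, determined by $\Lambda$, $S$ and the weighted spans, such that for every start and every $u$,*
$$\|C^{(kN)}-X(u)\|\le16\sigma\rho^{k-1}\|C^{(0)}-X(u)\|.\tag{1}$$
*The error is reduced by a factor $\delta\in(0,1)$ after $K$ rounds, where*
$$K\le\begin{cases}c\,\Lambda\sigma\log(2\sigma/\delta)&\text{if }|\mathcal W|=1,\\[2pt] \Lambda\sigma^{3m-2}(c\log2\sigma)^m\log(2\sigma/\delta)&\text{in general.}\end{cases}\tag{2}$$
*Here $c$ is an absolute constant and $m\le\min\{|\mathcal W|,\,1+1024\sigma^2\}$.*

*(ii) Conversely, suppose that $K$ rounds of some schedule halve the distance to $X(u)$, for every start and every $u$. Then recirculation is $2K\Lambda^K$-stable.*

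The round count is therefore bounded in terms of $\Lambda$, $S$ and $\delta$ alone. Models with only global attention have $m=1$, and models that also use one window size have $m\le2$. A Lipschitz readout transfers (1) to the logits.

Stability is needed only near one curve, which joins the plain cache to the solution.

**Corollary 1** (Local stability)**.** *Let Assumption 1 hold, and put $u^{\rm pl}=C^{\rm pl}-G(C^{\rm pl})$.*

*(i) Suppose that recirculation is $S$-stable on the open $r$-neighborhood of the segment $[0,u^{\rm pl}]$. Starting from $C^{\rm pl}$, a warm-up that lowers $u$ in stages from $u^{\rm pl}$ to $0$ reaches a cache from which (1) holds with $u=0$. Its length is bounded in terms of $\Lambda$, $S$ and $\|u^{\rm pl}\|/r$.*

*(ii) Consider a family of inputs with a common $\Lambda$. Suppose that $DG$ is Lipschitz on a ball about $C^\star$, with a common radius and constant. The following are equivalent:*

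- *(a) $\|(I-DG(C^\star))^{-1}\|$ is bounded over the family.*
- *(b) For some common $K$ and $r'>0$, $K$ rounds of a schedule halve the error from every start within $r'$ of $C^\star$.*

For such smooth networks, any uniform local contraction of $\widehat G$ implies (a), whether or not it is certified by $\chi$ (Appendix B.4).

**Convergence of the training gradient.** Let $\theta$ be the mixer parameters and $h$ the loss as a function of the cache. Keep the schedule fixed, start from $C^{\rm pl}$, and write $\mathcal F_K=h(C^{(K)})$ and $\mathcal F_\star=h(C^\star)$.

**Corollary 2** (Unrolled gradients)**.** *Let the hypotheses of Theorem 1(i) hold at $\theta$. Suppose that $G$ is jointly $C^1$ in $(\theta,C)$, and that $D_CG$, $D_\theta G$ and $Dh$ are bounded and Lipschitz in $C$, on a product of convex sets of columns containing $C^\star$ and the iterates. Then*
$$\|\nabla_\theta\mathcal F_{kN}-\nabla_\theta\mathcal F_\star\|_2\le c'(1+k)\rho^k,$$
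*where $c'$ depends only on these bounds, $\Lambda$, $S$ and $\|C^{\rm pl}-C^\star\|$.*

## 4 LOWER BOUNDS

### 4.1 Jacobi recirculation and its accelerations

Theorem 1 cannot be obtained by a better analysis of JR. Call a method a *linear acceleration* of JR if each of its queries to $\widehat G$, and its output, is a linear combination of $C^{\rm pl}$ and earlier values of $\widehat G$. The scalar coefficients may be chosen adaptively. This covers damping, momentum and Anderson acceleration.

**Theorem 2** (Stable networks on which JR is sequential)**.** *The following hold for fixed one-layer loops that satisfy Assumption 1 and are stable, with $\Lambda$, $S$ and the initial error bounded independently of $T$.*

*(i) For every $\chi\ge1$, there are an integer $n$ and a loop of gain $\chi$ on which the error of JR after $k$ rounds is at least $\chi^k/2$ whenever $n(k+2)<T$.*

*(ii) There is a loop on which every linear acceleration of JR has error above $1/100$ after $k$ evaluations whenever $4(k+2)<T$.*

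On these networks, snapshots reduce the number of rounds from $\Omega(T)$ to $O(\log(1/\delta))$.

### 4.2 Arbitrary parallel methods

**Proposition 1** (Optimality for one span)**.** *Fix a span $W\ge2$, a number $S>1$, and integers $K,M\ge1$. There are $T$ and $D$ with the following property. Consider any deterministic method that runs for $K$ rounds and evaluates each $G_t$ on at most $M$ prefixes per round. Then some $S$-stable map with $\mathcal W=\{W\}$, $\Lambda=4$ and $\|C^\star\|=1$ forces an error of at least $(1-1/S)^K$.*

Starting from zero, relative error $\delta$ thus requires $(S-1)\log(1/\delta)$ rounds. For one span, fixed $\Lambda\ge4$, $S\ge2$ and $\delta\le1/S$, this matches (2) up to a constant.

## 5 CONCLUSION

Under bounded influence, stability of sequential recirculation is exactly what snapshot iteration needs to converge at a length-independent rate. Weak feedback is one way to obtain stability. When the feedback is strong, JR can need linearly many rounds, while reading older cache entries restores geometric convergence.

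## A LIMITATIONS AND FUTURE WORK

**Limitations.** We report no experiments and do not verify stability for pretrained models. The schedule requires upper bounds on $\Lambda$ and $S$. The constant in Lemma 1 is exponential in the bound on attention scores, so (2) may exceed $T$ at present context lengths. When $\chi<1$, the existing bound for JR is quantitatively better than ours. The networks of Theorem 2 omit normalization and norm matching, and Proposition 1 concerns black-box maps.

**Future work.** The optimal power of $S$ for two or more spans remains open, as does an adaptive choice of schedule.

## B STATEMENTS AND PROOFS

Appendix B.1 verifies the hypotheses, and Appendix B.2 constructs the schedule and shows that a block forgets errors in its prefix. Appendix B.3 proves Theorem 1. The remaining subsections prove the corollaries and the lower bounds.

### B.1 OBTAINING THE HYPOTHESES FROM THE NETWORK

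*Proof of Lemma 1.* Absorb the score scale into the query. Let $\bar q,\bar k,\bar v,\bar s$ bound the queries, keys, values and absolute scores. A head of span $W$ outputs $o=\sum_j\pi_jv_j$, where $\pi_j\le e^{2\bar s}/n_W(t)$. Its derivatives are
$$D_{v_j}o=\pi_jI,\qquad D_{k_j}o=\pi_j(v_j-o)q^\top,\qquad D_qo=\sum_j\pi_j(v_j-o)k_j^\top .$$
Their norms are at most $\pi_j$, $2\bar v\bar q\pi_j$ and $2\bar v\bar k$. The bounding balls are convex, and projection onto them is nonexpansive. Integrating along a segment, the head output therefore changes by at most
$$c\|y_t-y'_t\|_2+e^{2\bar s}(1+2\bar v\bar q)(P_We)_t,$$
where $y_t,y'_t$ are the two input states of the layer at position $t$.

The map $G_t$ is built from a fixed number of heads and Lipschitz maps, all evaluated at position $t$, and its initial state $z_{d,t}$ is fixed. Composing the bounds gives $|G_t(C)-G_t(C')|\le\sum_W\Gamma_W(P_We)_t$, with constants $\Gamma_W\ge1$. Take $\Lambda=\sum_W\Gamma_W$ and $\gamma_W=\Gamma_W/\Lambda$. □

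*Proof of Lemma 2.* We add a perturbation to the layer comparison of Anonymous (2026, Lemmas B.3 and B.16). Let $e_i$ be the distance between $X(u)$ and $X(v)$ at layer $i$, and $\Delta_i$ the distance between their recirculated states after that layer, both maximized over tokens. Since $\Pi$ is blockwise nonexpansive,
$$e_i\le\kappa_i\Delta_{i-1}+\|u-v\|,\qquad\Delta_i\le a_i\Delta_{i-1}+b_ie_i,\qquad\Delta_0\le\varepsilon\lambda\sum_{i\le p}b_ie_i\prod_{i<j\le p}a_j .$$
The first two inequalities give
$$e_i\le\kappa_i\prod_{j<i}(a_j+b_j\kappa_j)\,\Delta_0+c_1\|u-v\|.$$
Substitute this into the third. The coefficient of $\Delta_0$ telescopes to $\chi$, so $\Delta_0\le\chi\Delta_0+c_2\|u-v\|$. This bounds $\Delta_0$, and hence every $e_i$, as claimed. Finally, $\Pi C^\star=C^\star$. □

### B.2 THE SCHEDULE AND THE FORGETTING ESTIMATE

**Parameters.** Let $\rho=1/(2\sigma)$ if $|\mathcal W|=1$, and $\rho=1/2$ otherwise. Set
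$$\mu=\frac1{8\sigma},\qquad\eta=\frac\rho{16\sigma},\qquad\nu=\eta^{-2},\qquad R=\frac{\log(1/\eta)}\mu,\qquad\zeta=\frac{\rho\eta}4 .$$

**Levels.** Let $W_1=\min\mathcal W$. Given $W_i$, let $W_{i+1}$ be the least span for which $\sum_{W_i<W\le W_{i+1}}\gamma_W>\eta^2$. If there is none, stop and set $m=i$. Then $m\le\min\{|\mathcal W|,1+\eta^{-2}\}$. The spans strictly between $W_i$ and $W_{i+1}$ have total weight at most $\eta^2$, and so do the spans above $W_m$.

Each level has a *clock*, which measures position in units of its span:
$$\tau_i(t)=\sum_{j=1}^t\frac1{n_{W_i}(j)}\quad(1\le i\le m),\qquad\tau_{m+1}\equiv0 .$$

**Blocks and periods.** Regard the whole sequence as one block of level $m+1$. For $i=m,\dots,1$, split each block of level $i+1$ from left to right into maximal intervals $[a,b)$ with $\tau_i(b-1)-\tau_i(a)\le R$. Within one parent, the starts of different level-$i$ blocks are then more than $R$ apart on the clock $\tau_i$. The periods are
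$$N_1=\big\lceil\log_2(e^{2\Lambda R}/\zeta)\big\rceil,\qquad N_{i+1}=N_i\big\lceil\log_2\big(e^{\nu R}/(\eta\zeta)\big)\big\rceil.\tag{3}$$

**Lemma B.1** (Long and short spans)**.** *Let $1\le i\le m$.*

*(a) If $W\ge W_i$ and $\xi>0$, then $(P_We^{\xi\tau_i})_t\le\xi^{-1}e^{\xi\tau_i(t)}$.*

*(b) If $W\le W_i$, then $\sum_j(P_W)_{tj}\big(e^{\mu(\tau_i(t)-\tau_i(j))}-1\big)\le2\mu$.*

*Proof.* (a) For $j<t$, we have $(P_W)_{tj}\le1/n_{W_i}(j+1)=\tau_i(j+1)-\tau_i(j)$. The sum is thus at most $\int_0^{\tau_i(t)}e^{\xi x}\,dx$.

(b) Put $n=n_W(t)$ and write $j=t-n+l$ with $1\le l<n$. Since $n_{W_i}(t-r)\ge n-r$ for $0\le r<n$,
$$\tau_i(t)-\tau_i(j)\le\frac1{l+1}+\dots+\frac1n\le\log(n/l).$$
The sum is at most $\frac1n\sum_l((n/l)^\mu-1)\le\int_0^1(x^{-\mu}-1)\,dx=\mu/(1-\mu)\le2\mu$. □

Replacing $G$ by $G+u$ preserves the hypotheses of Theorem 1(i), so we take $u=0$. Write $F(C)=C-G(C)$, so that $X=F^{-1}$. Let $\Phi_a(x)$ be the *continuation* of the prefix $x_{<a}$. It agrees with $x$ before $a$ and satisfies $C_t=G_t(C)$ for $t\ge a$.

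**Lemma B.2** (Forgetting within a block)**.** *Let $B=[a,b)$ be a block of level $i\le m$. For all $t$, put*
$$\phi_t=e^{-\mu(\tau_i(t)-\tau_i(a))},\qquad g_t=e^{\nu\tau_{i+1}(t)}.$$
*If $|x_j-x'_j|\le Eg_j\min\{1,\eta\phi_j\}$ for all $j<a$, then*
$$|\Phi_a(x)_t-\Phi_a(x')_t|\le\tfrac\rho2Eg_t\phi_t\qquad(t\in B).$$

*Proof.* We first prove a linearized estimate and then integrate it.

*Linearized estimate.* Let $J=DG(C)$ at a point of differentiability. Assumption 1 bounds the operator norm of its block $J_{tj}$ by $\Lambda\sum_W\gamma_W(P_W)_{tj}$. Stability gives $\|(I-J)^{-1}\|\le S$. Since this inverse is lower triangular, every array $V$ satisfies
$$|V_t|\le S\max_{j\le t}|((I-J)V)_j|.\tag{4}$$

Let $\dot C$ equal $x-x'$ before $a$ and satisfy $\dot C_t=(J\dot C)_t$ for $t\ge a$. By linearity, take $E=1$. Put $V_t=\dot C_t/\phi_t$ on $B$ and $V_t=0$ elsewhere, and let $Z=\max_{t\in B}|V_t|/g_t$. Then $(I-J)V$ vanishes before $a$, and for $t\in B$,
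$$((I-J)V)_t=\sum_{a\le j<t}J_{tj}\Big(\frac{\phi_j}{\phi_t}-1\Big)V_j+\sum_{j<a}J_{tj}\frac{\dot C_j}{\phi_t}.\tag{5}$$
We bound (5) span by span, using that $g$ is nondecreasing.

For the spans $W\le W_i$, apply Lemma B.1(b) to both sums, with $|\dot C_j|\le\eta\phi_jg_j$ in the second. These spans contribute at most
$$\Lambda g_t\big(2\mu Z+\eta(1+2\mu)\big)\le\Lambda g_t(2\mu Z+2\eta).$$

For the spans $W>W_i$, note that $\eta\le\phi\le1$ on $B$. Each vector on which $J_{tj}$ acts in (5) therefore has norm at most $(Z+1)g_j/\eta$. Moreover,
$$\sum_{W>W_i}\gamma_W(P_Wg)_t\le(\nu^{-1}+\eta^2)g_t=2\eta^2g_t .$$
Indeed, if $i<m$, Lemma B.1(a) at level $i+1$ handles the spans $W\ge W_{i+1}$. In all cases, the remaining spans have total weight at most $\eta^2$. The spans above $W_i$ thus contribute at most $2\Lambda\eta(Z+1)g_t$.

Combining these bounds with (4) gives
$$Z\le\sigma\big((2\mu+2\eta)Z+4\eta\big)\le Z/2+4\sigma\eta.$$
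Hence $Z\le8\sigma\eta=\rho/2$. For general $E$, this says that $|\dot C_t|\le\frac\rho2Eg_t\phi_t$ on $B$.

*Integration.* The map $C\mapsto(C_{<a},F(C)_{\ge a})$ is a Lipschitz bijection. By forward substitution its inverse $\Psi$ is also Lipschitz, and $\Phi_a(x)=\Psi(x_{<a},0)$. Both maps preserve null sets. By Rademacher's theorem, for almost every $\xi$, the map $\Psi$ is differentiable at $\xi$ and $G$ is differentiable at $\Psi(\xi)$. At such a point, $D\Psi(\xi)[(x-x')_{<a},0]$ is an array $\dot C$ of the form just considered.

By Fubini's theorem, almost every translate of the segment from $(x'_{<a},0)$ to $(x_{<a},0)$ consists of such points, up to a set of length zero. Integrate the linearized estimate along these translates, and let the translation tend to zero. □

### B.3 PROOF OF THEOREM 1

A *level-$i$ period* is the run of rounds from $C^{(lN_i)}$ to $C^{((l+1)N_i)}$, for an integer $l\ge0$. Let $B=[a,b)$ be a level-$i$ block. For $t\in B$ and $j<a$, the index $i(t,j)$ is at least $i$, and by nestedness it does not depend on $t$. Throughout a level-$i$ period, all positions of $B$ therefore read one fixed prefix $x_{<a}$. We call $y=\Phi_a(x)$ the *target* of $B$ in that period.

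We prove by induction on $i\le m$ that in each such period,
$$|C_t^{\rm end}-y_t|\le\zeta\max_{a\le j\le t}|C_j^{\rm start}-y_j|\qquad(t\in B).\tag{6}$$

**The first level.** Within a level-1 block, all reads come from the previous round, and the prefix agrees with $y$. Apply Assumption 1 and Lemma B.1(a) with $\xi=2\Lambda$. Each round multiplies
$$\max_{a\le j\le t}e^{-2\Lambda\tau_1(j)}|C_j-y_j|$$
by at most $1/2$. These weights vary by a factor of at most $e^{2\Lambda R}$ on $B$. The choice of $N_1$ in (3) gives (6).

**From level $i$ to level $i+1$.** Assume (6) at level $i$. Let $I=[a_0,b_0)$ be a block of level $i+1$, with target $y$ in one of its periods. If $i=m$, take the whole sequence and $y=C^\star$.

For $j\in I$, let $a(j)$ be the start of its level-$i$ block, and define
$$\omega_j=e^{-\mu(\tau_i(j)-\tau_i(a(j)))}\in[\eta,1],\qquad w_j=\omega_jg_j .$$
We claim that, for every $t^*\in I$, each level-$i$ period multiplies
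$$E=\max_{a_0\le j\le t^*}|C_j-y_j|/w_j\tag{7}$$
by at most $\rho$.

Take $t\le t^*$ in a level-$i$ block $B=[a,b)\subseteq I$, with $\phi$ as in Lemma B.2. The prefix $x$ read by $B$ equals $y$ before $a_0$, and equals $C^{\rm start}$ on $[a_0,a)$. For $j\in[a_0,a)$, the separation of block starts gives
$$\omega_j=\phi_j\,e^{-\mu(\tau_i(a)-\tau_i(a(j)))}\le\eta\phi_j .$$
Also $\omega_j\le1$, so Lemma B.2 applies to $x$ and $y$. We have $\Phi_a(y)=y$, and $\phi=\omega$ on $B$. The target $y'=\Phi_a(x)$ of $B$ thus satisfies
$$|y'_j-y_j|\le\tfrac\rho2Ew_j\qquad(j\in B).$$
It follows that $|C_j^{\rm start}-y'_j|\le2Ew_j\le2Ew_t/\eta$ for $a\le j\le t$. By (6),
$$|C_t^{\rm end}-y_t|\le\big(2\zeta/\eta+\rho/2\big)Ew_t=\rho Ew_t,$$
which proves the claim.

If $i<m$, the weights $w$ vary by a factor of at most $e^{\nu R}/\eta$ on $I$. Applying the claim $N_{i+1}/N_i$ times and using (3) proves (6) at level $i+1$.

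**The top level.** For $i=m$, we have $g\equiv1$. Put $\|C\|_\omega=\max_t|C_t|/\omega_t$. The claim about (7) becomes
$$\|C^{((k+1)N)}-C^\star\|_\omega\le\rho\|C^{(kN)}-C^\star\|_\omega .\tag{8}$$
Since $\|C\|\le\|C\|_\omega\le\eta^{-1}\|C\|$ and $\eta^{-1}=16\sigma/\rho$, this proves (1).

**Counting rounds.** For either choice of $\rho$, we have $R=O(\sigma\log2\sigma)$ and $N_1=O(\Lambda\sigma\log2\sigma)$. With one span, $N=N_1$ and $\rho=1/(2\sigma)$, so $O(\log(2\sigma/\delta)/\log2\sigma)$ cycles suffice. Otherwise $\nu=1024\sigma^2$, each ratio $N_{i+1}/N_i$ is $O(\sigma^3\log2\sigma)$, and $O(\log(2\sigma/\delta))$ cycles suffice. Multiplying gives (2).

**The converse.** Run the iteration with perturbation $u$ from $C^{(0)}=X(v)$. Let $\Delta_k=\max_{l\le k}\|C^{(l)}-X(v)\|$. Each $G_t$ is $\Lambda$-Lipschitz, so $\Delta_{k+1}\le\Lambda\Delta_k+\|u-v\|$ and $\Delta_K\le K\Lambda^K\|u-v\|$. By hypothesis,
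$$\|X(v)-X(u)\|\le\Delta_K+\tfrac12\|X(v)-X(u)\|.$$
Rearranging proves (ii). □

### B.4 LOCAL STABILITY AND THE PLAIN CACHE

**A basin of convergence.** Suppose that stability holds only on the open ball of radius $r$ about $u$. We show that (1) holds from every start within distance
$$r'=\frac{\eta r}{5\sigma\Lambda^{N+1}}$$
of $X(u)$. Again take $u=0$. Stability was used only in Lemma B.2. There it is needed only near the residuals $F(\Phi_a(x''))$, for prefixes $x''$ on the segment between the two being compared.

If a cycle starts with error $e$, all its iterates have error at most $\Lambda^Ne$. A prefix with error at most $e'$ has a continuation with residual at most $2\Lambda e'$. If $2\Lambda e'<r$, that continuation has error at most $2\sigma e'$. For $e\le r'/\eta$, all targets in the cycle therefore have error at most $2\sigma\Lambda^Ne$, and all residuals at which stability is needed have norm at most $4\sigma\Lambda^{N+1}e<r$. Thus (8) holds for that cycle. By induction using (8), every cycle starts with $e\le r'/\eta$.

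*Proof of Corollary 1.* (i) Note that $X(u^{\rm pl})=C^{\rm pl}$. Divide the segment from $u^{\rm pl}$ to $0$ into $\lceil2S\|u^{\rm pl}\|/r'\rceil$ equal steps. Consecutive solutions are at most $r'/2$ apart. At each step, run enough cycles to make the factor in (1) at most $1/2$. By induction, each stage starts within $r'$ of its solution and ends within $r'/2$ of it.

(ii) Suppose that $\|(I-DG(C^\star))^{-1}\|\le S_0$. On a ball of common radius $\varrho$ about $C^\star$, we have $\|DG-DG(C^\star)\|\le1/(2S_0)$. Hence $\|C-C'\|\le2S_0\|F(C)-F(C')\|$ on this ball. If $\|u\|<\varrho/(2S_0)$, the continuous path $X(\xi u)$, $0\le\xi\le1$, cannot reach its boundary. Recirculation is therefore $2S_0$-stable for such $u$, and the basin estimate gives (b).

Conversely, assume (b). The proof of Theorem 1(ii), with $u=0$ and $v$ small, gives $\|C-C^\star\|\le2K\Lambda^K\|F(C)\|$ near $C^\star$. Differentiating at $C^\star$ gives (a). □

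**Comparison with contraction of $\widehat G$.** The maps $G$ and $\widehat G$ differ only in whether the recirculated pass reads $C$ or $\widehat G(C)$. The cache written at a layer depends on these reads only at lower layers. Induction over the Lipschitz layers therefore gives $\|C-\widehat G(C)\|\le c\|F(C)\|$, with $c$ independent of $T$. If $\widehat G$ contracts near $C^\star$ with factor $q<1$, then $\|C-C^\star\|\le c\|F(C)\|/(1-q)$ there. Differentiating gives (a).

### B.5 THE UNROLLED TRAINING GRADIENT

*Proof of Corollary 2.* We adapt the usual sensitivity recursion (Grazzi et al., 2020; Anonymous, 2026, Appendix B.2). All snapshots are refreshed at the start of a cycle, so a cycle is a map $\mathcal T_\theta$ of the cache alone. It consists of $N$ rounds, each of which applies the $G_t$ to selections of earlier columns. Selection has norm one. By the chain rule, $D_C\mathcal T$ and $D_\theta\mathcal T$ at $C^{(kN)}$ differ from their values at $C^\star$ by at most a constant times $\|C^{(kN)}-C^\star\|$. This constant is independent of $T$.

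Let $Y_k=D_\theta C^{(kN)}$ and $Y_\star=D_\theta C^\star$, which exists by forward substitution. Then $Y_0=0$ and $\|Y_\star\|\le S\|D_\theta G\|$. By (8), $D_C\mathcal T(C^\star)$ has operator norm at most $\rho$ with respect to $\|\cdot\|_\omega$.

Differentiate $C^{((k+1)N)}=\mathcal T_\theta(C^{(kN)})$ and $C^\star=\mathcal T_\theta(C^\star)$, and subtract. Let $\Delta_k$ be the norm of $Y_k-Y_\star$ as a map from Euclidean parameters to $\|\cdot\|_\omega$. Using (1),
$$\Delta_{k+1}\le(\rho+c_1\rho^k)\Delta_k+c_2\rho^k .$$
Divide by $\rho^{k+1}$. Since $\prod_k(1+c_1\rho^{k-1})<\infty$, we obtain $\Delta_k\le c_3(1+k)\rho^k$. The difference of the loss gradients is
$$Dh(C^{(kN)})(Y_k-Y_\star)+\big(Dh(C^{(kN)})-Dh(C^\star)\big)Y_\star ,$$
and the bound follows. □

### B.6 PROOFS OF THE LOWER BOUNDS

*Proof of Theorem 2.* Fix $n\ge1$ and $0<\vartheta<1$, and write
$$Q(\xi)=(1+\vartheta\xi)^n=\sum_{l=0}^nq_l\xi^l .$$

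*The network.* Above $d$, place one residual attention layer with scalar states and span $n+1$. Its queries and keys are zero, so we identify the cache with its values. Its value map is the identity, its position bias at distance $l$ is $\log q_l$, and its output weight is $-Q(1)$. The mixer is $z_d+z_s$, and $z_{d,t}=0$ for $t<n$.

With one layer, $\widehat G=G$ and $C^{\rm pl}=z_d$. For $t\ge n$, attention to the current position cancels the skip connection, so
$$G_t(C)=z_{d,t}-\sum_{l=1}^nq_lC_{t-l}.$$
For $t<n$, the map $G_t$ is linear, with absolute coefficient sum at most $Q(1)-1$. Hence $\chi=Q(1)-1$, and Assumption 1 holds with $\Lambda=(n+1)Q(1)$.

Let polynomials act on sequences by causal convolution, and put $y=X(u)-X(v)$. The first $n$ entries of $y$ are bounded by a constant times $\|u-v\|$, and $(Qy)_t=u_t-v_t$ for $t\ge n$. The Taylor coefficients of $1/Q$ have absolute sum $(1-\vartheta)^{-n}$. The network is therefore stable uniformly in $T$, and its initial error is bounded when $z_d$ is. All caches considered below vanish before position $n$. For such caches,
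$$G(C)-C=z_d-QC=Q(C^\star-C),\qquad\|C-C^\star\|\ge\frac{\|G(C)-C\|}{Q(1)}.\tag{9}$$

(i) Given $\chi\ge1$, choose $n$ so that $\vartheta=(1+\chi)^{1/n}-1<1$. Let $z_{d,t}=1$ for $t\ge n$. The iterates of JR satisfy $G(C^{(k)})-C^{(k)}=(1-Q)^{k+1}z_d$. This has absolute value $\chi^{k+1}$ at position $n(k+2)$. By (9), the error is at least $\chi^{k+1}/(1+\chi)\ge\chi^k/2$.

(ii) We use the classical obstruction to polynomial iterations whose spectrum surrounds the origin (see Nevanlinna, 1993). Take $n=4$ and $\vartheta=4/5$, and let $z_d$ be the unit impulse at position 4. By induction, the output after $k$ evaluations is $C=\psi(Q)z_d$ for a polynomial $\psi$ of degree at most $k$. Put $\varphi(x)=1-x\psi(x)$. Then $G(C)-C=\varphi(Q)z_d$. If $4(k+2)<T$, this sequence contains every coefficient of the polynomial $f=\varphi\circ Q$.

Let $1+\vartheta\xi$ traverse the segment from $(1-\mathrm i)/2$ to $(1+\mathrm i)/2$. Along it, $|\xi|\le5/(4\sqrt2)<0.89$, and $Q(\xi)$ traces a closed curve that winds once around $0$. Since $\varphi(0)=1$, the maximum principle gives such a $\xi$ with $|f(\xi)|\ge1$. Summing a geometric series, some coefficient of $f$ has modulus at least $0.11$. By (9), the error is at least $0.11/1.8^4>1/100$. □

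*Proof of Proposition 1.* We use a resisting oracle in the manner of Nemirovski & Yudin (1983). Divide the positions into consecutive cells $I_0,\dots,I_K$. Take $|I_k|=\lfloor W/2\rfloor$ if $W<\infty$, and $|I_k|=2^k$ otherwise. Every $t\in I_k$ then attends to all of $I_{k-1}$, and $n_W(t)\le4|I_{k-1}|$.

Use Euclidean columns of dimension $D>KMT$. Let $\bar C_k$ be the average of the columns in $I_k$, and let $\varrho=1-1/S$. For unit vectors $v_0,\dots,v_K$, define
$$G_t(C)=v_0\quad(t\in I_0),\qquad G_t(C)=\varrho\,\langle\bar C_{k-1},v_{k-1}\rangle\,v_k\quad(t\in I_k,\ k\ge1).$$
Assumption 1 holds with $\Lambda=4$. The map is a $\varrho$-contraction, and hence is $S$-stable. Its solution equals $\varrho^kv_k$ on $I_k$.

Once the queries of round $l\in\{1,\dots,K\}$ are known, choose $v_{l-1}$ orthogonal to every average $\bar C_{l-1}$ submitted so far to a position of $I_l$. The dimension allows this. In that round, answer queries to the cells $k<l$ using the vectors already chosen, and answer all other queries by zero. The later choices are consistent with these answers.

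No answer depends on $v_K$. We may thus choose its sign so that it has nonpositive inner product with the last output column. The error in that column is at least $\varrho^K$. □
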